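# Conditioning diffusions on arbitrary linear observations of the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a uniformly elliptic diffusion with bounded Lipschitz coefficients, conditioned on any value of any finite family of continuous linear functionals of its path, is equivalent in law to an auxiliary process that is simulated forward in time. The density is explicit and contains no derivative of the coefficients. This extends a theorem of Marchand on observations of the state at finitely many times. For this auxiliary process, no weaker modulus of continuity is sufficient. We also treat infinitely many observation times.

## 1 Introduction

Let $x$ be the solution on $[0,T]$ of

$$dx_t=b_t(x_t)\,dt+\sigma_t(x_t)\,dw_t, \tag{1}$$

where $w$ is an $n$-dimensional Brownian motion and $x_0$ is deterministic. Inference from exact observations of $x$ calls for samples of its conditional law. This law is a Doob transform, whose drift involves densities that are rarely known.

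Building on Clark [Cl], Delyon and Hu [DH] treated the observation $x_T=v$ by adding the drift $(v-y_t)/(T-t)$ to (1). The resulting process $y$ satisfies

$$\mathbb E[f(x)\mid x_T=v]=C\,\mathbb E[f(y)R(y)]$$

with an explicit weight $R$, so conditional expectations become weighted averages over samples of $y$. Marchand [Ma, Theorem 1] obtained such a formula for partial observations $(L_kx_{T_k}=v_k)_{k\le N}$, in the uniformly elliptic case with $C_b^{1,2}$ coefficients.

Other guiding drifts were introduced in [SMZ, MS] and extended to hypoelliptic equations in [BMS, CMS]. More recently, [Me] conditions on the direction of $x_T$. The paper [RA] conditions on a relation between $x_0$ and $x_T$, and constructs bounded weights for smooth elliptic equations. In these works the observation is a function of the state at finitely many times. A time integral can be added to the state, but the hypoelliptic results then need structural conditions, such as the polynomial scaling of [BMS]. General linear functionals have been treated for Gaussian processes [CJ, Al, SY].

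We allow every finite family of continuous linear functionals of the path. The following example shows the difficulty. Let $x$ be a real Brownian motion, and observe $\int_0^T\kappa_t\,dx_t=v$ with $\kappa_t=e^{-1/(T-t)}$. This amounts to observing the average of $x$ against a smooth window. The conditioned process solves

$$dy_t=d\tilde w_t+\kappa_t\,\frac{v-\int_0^t\kappa_s\,dy_s}{\int_t^T\kappa_s^2\,ds}\,dt .$$

The mean absolute value of this drift is of order $(T-t)^{-1}$, against $(T-t)^{-1/2}$ for the Brownian bridge. The absolute convergence used in [DH, Ma] is therefore lost. Moreover, the system enlarged by the integral violates Hörmander's condition at time $T$.

We now describe the observations. Fix $0=T_0<T_1<\dots<T_N\le T$. For each $k$, let $L_k$ be an $m_k\times n$ matrix with orthonormal rows. Let $\kappa^k:[0,T_k]\to\mathbb R^{r_k}$ have bounded variation, and suppose that $G^k_t=\int_t^{T_k}\kappa^k_s\kappa^{k*}_s\,ds$ is invertible for $t<T_k$. We observe the $m_k\times r_k$ matrices

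$$V_k(x)=\int_0^{T_k}L_k\,dx_s\,\kappa^{k*}_s,\qquad 1\le k\le N. \tag{2}$$

These Stieltjes integrals are continuous functions of the path. The choice $\kappa^k=1$ gives the observations of [Ma], and Corollary 1 reduces every finite family of continuous linear functionals to (2).

Put $a=\sigma\sigma^*$ and $A^k=(L_kaL_k^*)^{-1}$. Given a value $v=(v_k)$ and a path $y$, set

$$z^k_t=v_k-\int_0^tL_k\,dy_s\,\kappa_s^{k*},\qquad q^k_t=z^k_t(G^k_t)^{-1}\kappa^k_t,\qquad S^k_t=z^k_t(G^k_t)^{-1}z^{k*}_t. \tag{3}$$

Choose any $t_k\in[T_{k-1},T_k)$. The auxiliary process, which we call the bridge, solves

$$dy_t=b_t(y_t)\,dt+\sigma_t(y_t)\,d\tilde w_t+\sum_k a_t(y_t)L_k^*A^k_t(y_t)\,q^k_t\,\mathbf 1_{(t_k,T_k)}(t)\,dt,\qquad y_0=x_0, \tag{4}$$

the last integral being improper at each $T_k$. It combines the Gaussian drift of [CJ, Al] with the oblique projection of [Ma]. Theorem 1 states that, for every $v$,

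$$\boxed{\ \mathscr L(x\mid V(x)=v)\ \sim\ \mathscr L(y)\ }$$

with an explicit density.

The proof first makes $v$ random, as in [Ba]. Since (4) is linear in $v$, the resulting mixture is described by a conditionally Gaussian filter [LS, Chapters 11–12]. An energy estimate for this filter, uniform in the kernel, gives the result for almost every $v$. A Fourier estimate then extends it to every $v$.

Section 2 studies bridges and their mixtures. Section 3 contains the main result, its extension to infinitely many observations, and the optimality of the regularity assumption. The estimates on densities are proved in the appendix.

**Notations.** Arguments are omitted when they are clear. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product of vectors or matrices, and $\operatorname{osc}_I$ for the oscillation of the path on $I$. Except in Proposition 3, we assume that $b$ and $\sigma$ are bounded and that

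$$|b_t(\xi)-b_s(\xi')|+|\sigma_t(\xi)-\sigma_s(\xi')|\le C\big(|\xi-\xi'|+|t-s|^{1/2}\big),\qquad \rho^{-1}I_n\le a\le\rho I_n. \tag{H}$$

The assumptions of [Ma, Theorem 1] imply these.

We shall use the following classical criterion [JS, Chapter IV].

**(E)** Let two laws on $C([t,T),\mathbb R^n)$ be equivalent up to each time $s<T$, with density process $\exp(M-\frac12\langle M\rangle)$, where $M$ is a continuous local martingale under the reference law. If $\langle M\rangle_T<\infty$ a.s. under both laws, they are equivalent. If $\langle M\rangle_T=\infty$ a.s. under the reference law, they are mutually singular.

## 2 Bridges and mixtures of bridges

In this section and in the appendix there is a single observation. We drop the index $k$, write $T$ for $T_k$, and put $\tau=T-s$. A superscript $1$ refers to the kernel $\kappa=1$.

### Bridges

Let $P_{t,\xi}$ be the law of (1) started from $\xi$ at time $t$. The canonical process is denoted by $x$ and its filtration by $(\mathcal F_s)$. For $m\times r$ matrices $\theta,\theta'$, set

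$$Z_{t,s}=\int_t^sL\,dx_u\,\kappa_u^*,\qquad \chi_s=G_s^{-1}\kappa_s,\qquad \langle\theta,\theta'\rangle_s=\operatorname{Tr}(\theta G_s^{-1}\theta'^*),\qquad\|\theta\|_s^2=\langle\theta,\theta\rangle_s .$$

Then

$$dG_s^{-1}=\chi_s\chi_s^*\,ds,\qquad d\log\det G_s=-\kappa_s^*\chi_s\,ds. \tag{5}$$

Given a target $z$, we put $z_s=z-Z_{t,s}$, $q_s=z_s\chi_s$ and $S_s=z_sG_s^{-1}z_s^*$. We also use the Gaussian density

$$g_s(\xi,z)=(2\pi)^{-mr/2}(\det G_s)^{-m/2}(\det A_s(\xi))^{r/2}\exp\{-\tfrac12\operatorname{Tr}(A_s(\xi)zG_s^{-1}z^*)\}.$$

**Lemma 1.** *The equation $dy=b\,ds+\sigma\,d\tilde w+aL^*Aq\,ds$, $y_t=\xi$, has a unique strong solution on $[t,T)$. On $\mathcal F_s$, its law $Q_{t,\xi,z}$ has the density*

$$\mathcal E_s=\exp\Big\{\int_t^sq^*AL(dx-b\,du)-\frac12\int_t^sq^*Aq\,du\Big\}$$

*with respect to $P_{t,\xi}$. The weight $R_s=g_s(x_s,z_s)/\mathcal E_s$ is given by*

$$R_s=\frac{(\det A_s)^{r/2}}{(2\pi)^{mr/2}(\det G_t)^{m/2}}\exp\Big\{-\frac12\operatorname{Tr}(A_sS_s)+\frac12\int_t^s\operatorname{Tr}(A\,dS)+\int_t^sq^*ALb\,du\Big\}. \tag{6}$$

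*Under $Q_{t,\xi,z}$, $z_s\to0$ in probability as $s\uparrow T$. If $\kappa=1$, then almost surely the path has a limit at $T$ and*

$$|z_s|^2=O\big(\tau\log\log(1/\tau)\big). \tag{7}$$

*Proof.* On compact subintervals of $[t,T)$, the pair $(y,z)$ solves an equation with locally Lipschitz coefficients of linear growth. This gives existence and uniqueness. Girsanov's theorem, localized at the exit times of $z$ from balls, gives $\mathcal E_s$. By Itô's formula,

$$\operatorname{Tr}(A\,dS)=-2q^*AL\,dx+q^*Aq\,ds+m\,\kappa^*\chi\,ds,$$

and (6) follows from (5).

Since $LaL^*A=I_m$, we have $d(z_sG_s^{-1})=-(Lb\,ds+L\sigma\,d\tilde w)\chi_s^*$. Also $\int_t^s\chi_u^*G_s\chi_u\,du\le r$ by (5). Hence $\mathbb E\|z_s\|_s^2$ is bounded, and $z_s\to0$ in $L^2$ because $G_s\to0$.

If $\kappa=1$, then $z_s/\tau$ is the sum of a term $O(\log(1/\tau))$ and a martingale with bracket $O(1/\tau)$. The law of the iterated logarithm gives (7), and the drift is then integrable. ∎

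### Conditional measures

We separate a possible observation of the terminal value from the remaining ones. There are two ways of splitting the kernel.

- **(A)** We put $\kappa'=\kappa$, $z'=z$, $Q^0=P_{t,\xi}$ and $R^0_s=1$.
- **(B)** If $\kappa=(1,\kappa')$ on $[t,T]$, we write $z=(z^1,z')$ and put $Q^0=Q^1_{t,\xi,z^1}$ and $R^0_s=R^1_s$.

In both cases $Z'$ denotes the part of $Z$ corresponding to $\kappa'$.

An invertible change $\kappa\mapsto B\kappa$, $z\mapsto zB^*$ leaves $q$ and $S$ unchanged and multiplies all densities in $z$ by the same constant. If some linear combination of the coordinates of $\kappa$ equals $1$ a.e. on an interval $[t_0,T]$, we make such a change and use (B) for $t\ge t_0$. Otherwise we use (A) and set $t_0=0$. We call this the *natural splitting*. For it, $1$ and the coordinates of $\kappa'$ are linearly independent on every $[t,T]$ with $t_0\le t<T$.

**Lemma 2.**

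(i) *For each $t<T$, the variable $Z_{t,T}$ has a density $h_t(\xi,\cdot)$ under $P_{t,\xi}$, bounded and continuous in $(\xi,z)$. There are finite measures $\mu_{t,\xi,z}$ on $C([t,T],\mathbb R^n)$ with density $h_s(x_s,z_s)$ with respect to $P_{t,\xi}$ on each $\mathcal F_s$, $s<T$. They are weakly continuous in $(\xi,z)$, are carried by $\{Z_{t,T}=z\}$, and satisfy $\int\mu_{t,\xi,z}\,dz=P_{t,\xi}$. For $j\ge1$ and $t\le s<T$,*

$$\sup_{\xi,z}\mu_{t,\xi,z}\big(\operatorname{osc}_{[s,T)}^{\,j}\big)\le C_{t,j}\,\tau^{j/2}. \tag{8}$$

(ii) *If $\kappa=1$, then $\mu^1_{t,\xi,z}\sim Q^1_{t,\xi,z}$, and $R^1_s$ converges a.s. to $d\mu^1_{t,\xi,z}/dQ^1_{t,\xi,z}$.*

(iii) *Take the natural splitting, with $\kappa'$ nonempty and $t\ge t_0$. Put $\mu^0=P_{t,\xi}$ in case (A) and $\mu^0=\mu^1_{t,\xi,z^1}$ in case (B). Then $\int\mu_{t,\xi,z}\,dz'=\mu^0$. For $s$ close enough to $T$, the conditional law of $Z'_{t,s}$ given $x_s$ under $P_{t,\xi}$ is a.s. absolutely continuous.*

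The proof is given in the appendix. The definition of the measures also shows that $\mu_{t,\xi,z}$ is obtained by following $P_{t,\xi}$ up to time $s$ and then $\mu_{s,x_s,z_s}$.

### Mixtures of bridges

The following identity is the reason why no condition on the kernel is needed.

**Lemma 3.** *For every bounded measurable $\kappa$ such that $G_s$ is invertible for $s<T$,*

$$\int_0^T\Big[s\,\kappa_s^*G_0^{-1}\kappa_s+\int_0^s(s-u)(\kappa_s^*\chi_u)^2\,du\Big]ds=rT .$$

*Proof.* By (5), the bracket equals $\int_0^s\kappa_s^*G_u^{-1}\kappa_s\,du$. Integrating first in $s\in[u,T]$ gives $\operatorname{Tr}(G_u^{-1}G_u)=r$. ∎

Take either splitting, with $\kappa'$ nonempty, and fix $t$, $\xi$ and, in case (B), $z^1$. Let $\gamma(z')$ be the probability density proportional to $z'\mapsto g_t(\xi,z)$. The *joint law* is $\gamma(z')\,dz'\,Q_{t,\xi,z}(dx)$. Its marginal on paths is the mixture $\bar Q$, with expectation $\bar{\mathbb E}$. We write $w$ for the Brownian motion that drives $x$ under $Q^0$.

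**Proposition 1.** *There are $c_0\in(0,1]$ and $C$, depending only on $n$ and the constants in the assumptions on $b$ and $\sigma$, such that the following holds when $r(T-t)\le c_0$. The laws $\bar Q$ and $Q^0$ are equivalent, and for an adapted process $\hat q$,*

$$D:=\frac{d\bar Q}{dQ^0}=\exp\Big\{\int_t^T\hat q^*AL\sigma\,dw-\frac12\int_t^T\hat q^*A\hat q\,ds\Big\}.$$

*Under the joint law, $R_s/R^0_s\to\gamma(z')/D$ in probability. In case (A),*

$$\bar{\mathbb E}\int_t^T|\hat q|^2ds+\mathbb E_{Q^0}\Big[1\wedge\int_t^T|\hat q|^2ds\Big]\le Cr(T-t). \tag{9}$$

*Proof.* We shift time so that $t=0$. Put $dY=Lb\,ds+L\sigma\,dw$. This is $L\,dx$ in case (A) and $L\,dx-q^1ds$ in case (B).

*Step 1: a common form for the two cases.* In case (B), let $\bar\kappa_s$ be the mean of $\kappa'$ on $[s,T]$, and set

$$\tilde\kappa=\kappa'-\bar\kappa,\qquad \tilde z_s=z'_s-z^1_s\bar\kappa_s^*,\qquad\tilde G_s=\int_s^T\kappa'\kappa'^*du-\tau\bar\kappa_s\bar\kappa_s^* .$$

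From $d\bar\kappa=-\tilde\kappa\,ds/\tau$ we get $d\tilde z=-dY\tilde\kappa^*$ and $\tilde G_s=\int_s^T\tilde\kappa\tilde\kappa^*du$. The matrix $\tilde G_s$ is the Schur complement of $\tau$ in $G_s$. Block inversion gives $q=q^1+\tilde q$ and $g=g^1\tilde g$, where $\tilde q$ and $\tilde g$ are built from $\tilde z,\tilde\kappa,\tilde G$. Note that $\tilde z_0$ is a translate of $z'$.

We drop the tildes and write $z$ for $\tilde z_0$. In both cases we then have

$$z_s=z-W_s,\qquad W_s=\int_0^sdY\kappa^*,\qquad \gamma=g_0(\xi,\cdot).$$

The density of the bridge with respect to $Q^0$ on $\mathcal F_s$ is

$$\mathcal E^z_s=\exp\Big\{\int_0^sq^*AL\sigma\,dw-\frac12\int_0^sq^*Aq\,du\Big\},$$

and the ratio to be studied is $g_s(x_s,z_s)/\mathcal E^z_s$.

*Step 2: the filter.* As a function of $z$, $\log(\gamma(z)\mathcal E_s^z)$ equals $-\frac12\langle J_sz,z\rangle+\langle B_s,z\rangle$ up to an additive constant, where

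$$J_s\theta=A_0\theta G_0^{-1}+\int_0^sA_u\theta\chi_u\chi_u^*\,du,\qquad B_s=\int_0^sA(L\sigma\,dw+W\chi\,du)\chi^* .$$

By (5), $\langle J_s\theta,\theta\rangle\ge\rho^{-1}\|\theta\|_s^2$. Put $\hat z_s=J_s^{-1}B_s-W_s$ and $\hat q_s=\hat z_s\chi_s$. Let $\pi_s$ be the Gaussian density with mean $\hat z_s$ and inverse covariance $J_s$. Then

$$\gamma(z)\mathcal E_s^z=D_s\,\pi_s(z_s), \tag{10}$$

where $D_s$ is the density of $\bar Q$ with respect to $Q^0$ on $\mathcal F_s$.

Computing the Gaussian integral in $z$ shows that the martingale part of $\log D_s$ is $\int_0^s\hat q^*AL\sigma\,dw$. As $D_s$ is a positive martingale, it is the stochastic exponential of this integral. Consequently $d\nu=L\sigma\,dw-\hat q\,ds$ defines a $\bar Q$-local martingale with bracket $A^{-1}ds$.

Since $d(J^{-1}B)=J^{-1}[A\,d\nu\,\chi^*]$, we obtain

$$d\hat z=-(Lb+\hat q)\kappa^*ds+\Theta\,d\nu,\qquad\hat z_0=0, \tag{11}$$

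where $\Theta_se=J_s^{-1}[A_se\chi_s^*]-e\kappa_s^*$ for $e\in\mathbb R^m$. By (5),

$$J_s\Theta_se=(A_s-A_0)e\,\kappa_s^*G_0^{-1}+\int_0^s(\kappa_s^*\chi_u)(A_s-A_u)e\,\chi_u^*\,du .$$

Define

$$\delta_s^2=\kappa_s^*G_0^{-1}\kappa_s\,|A_s-A_0|^2+\int_0^s(\kappa_s^*\chi_u)^2|A_s-A_u|^2du .$$

Because $\|\theta\|_s^2=\|\theta\|_0^2+\int_0^s|\theta\chi_u|^2du$, the Cauchy–Schwarz inequality gives $\langle J_s\Theta_se,\theta\rangle\le\delta_s|e|\,\|\theta\|_s$. Taking $\theta=\Theta_se$ yields

$$\|\Theta_se\|_s\le\rho\,\delta_s|e|. \tag{12}$$

Let $U_s=\|\hat z_s\|_s^2$. In Itô's formula for $U$, the derivative of $G^{-1}$ contributes $|\hat q|^2ds$, and the drift in (11) contributes $-2\langle\hat q,Lb+\hat q\rangle ds$. Therefore

$$dU\le\big(-\tfrac12|\hat q|^2+C+C\delta^2\big)ds+2\langle\hat z,\Theta\,d\nu\rangle_s . \tag{13}$$

*Step 3: finite energy under $\bar Q$.* Let $C_0=1$ in case (A) and $C_0=1+|z^1|^2/T$ in case (B). Let $\varrho$ be the first time at which $\int_0^s|\hat q|^2du$ reaches $j$, capped at $T-T/j$. Put $\mathcal H=\bar{\mathbb E}\int_0^\varrho|\hat q|^2ds\le j$.

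The probability $D_\varrho Q^0$ agrees with $\bar Q$ up to time $\varrho$. Under it, $x$ has the drift $b+aL^*A(q^1+\hat q\mathbf 1_{s<\varrho})$, with $q^1=0$ in case (A). In case (B) we have $dq^1=-dY/\tau$, so Itô's isometry and the Cauchy–Schwarz inequality give

$$\mathbb E|q_s^1|^2\le C(C_0+\mathcal H)/\tau .$$

Since $\int_u^s(T-u')^{-1/2}du'\le2\sqrt{s-u}$, Minkowski's inequality and (H) imply

$$\mathbb E|A_s-A_u|^2\le C(C_0+\mathcal H)(s-u).$$

By Lemma 3,

$$\bar{\mathbb E}\int_0^\varrho\delta^2ds\le C(C_0+\mathcal H)\,rT. \tag{14}$$

We take expectations in (13), localizing the martingale and using $U\ge0$. This gives $\mathcal H\le C(C_0+\mathcal H)rT$. If $c_0$ is small enough, the term in $\mathcal H$ on the right is absorbed. Letting $j\to\infty$,

$$\bar{\mathbb E}\int_0^T(|\hat q|^2+\delta^2)\,ds\le CC_0\,rT. \tag{15}$$

*Step 4: finite energy under $Q^0$.* The proof of (14), without the drift $\hat q$, gives $\mathbb E_{Q^0}\int_0^T\delta^2ds\le CC_0rT$. Under $Q^0$, the last term of (13) has a drift, which by (12) is at most

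$$2\rho\sqrt U\,\delta|\hat q|\le\tfrac14|\hat q|^2+4\rho^2\delta^2U .$$

Put $\Gamma_s=C\int_0^s(1+\delta^2)du$ with $C$ large. Up to a local martingale,

$$d(e^{-\Gamma}U)\le-\tfrac14e^{-\Gamma}|\hat q|^2ds+d\Gamma .$$

Hence

$$\mathbb E_{Q^0}\int_0^Te^{-\Gamma}|\hat q|^2ds\le4\,\mathbb E_{Q^0}\Gamma_T\le CC_0rT .$$

So $\int_0^T|\hat q|^2ds$ is finite a.s. under both laws, and (E) gives the equivalence. Distinguishing $\Gamma_T\le1$ from $\Gamma_T>1$ completes the proof of (9). By Lemma 1, the path has a limit at $T$ under $Q^0$, hence also under $\bar Q$.

*Step 5: limit of the weight.* By (11), $d(\hat zG^{-1})=-Lb\,\chi^*ds+(\Theta\,d\nu)G^{-1}$. Integrate from $s'$ to $s$ and multiply by $G_s^{1/2}$. The initial term $\hat z_{s'}G_{s'}^{-1}G_s^{1/2}$ tends to $0$ as $s\uparrow T$. We have $G_s\le G_u$ for $u\le s$ and $\int_{s'}^s\chi_u^*G_s\chi_u\,du\le r$. Thus the other two terms have second moment at most

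$$Cr(T-s')+C\,\bar{\mathbb E}\int_{s'}^T\delta^2du .$$

By (15), $U_s\to0$ in $\bar Q$-probability.

Next, splitting the integral defining $J_s$ at $s'$ gives

$$\big|\langle J_s\theta-A_s\theta G_s^{-1},\theta\rangle\big|\le\Big(C|G_{s'}^{-1}|\,|G_s|+\sup_{s'\le u\le s}|A_u-A_s|\Big)\|\theta\|_s^2 .$$

The factor in parentheses tends a.s. to $0$ when $s\uparrow T$ and then $s'\uparrow T$.

In the coordinates $\theta G_s^{-1/2}$, the Gaussian densities $\pi_s$ and $g_s(x_s,\cdot)$ therefore have uniformly nondegenerate covariances, and the differences of their means and of their inverse covariances tend to $0$. So their $L^1$ distance tends to $0$ in probability. Under the joint law, $\pi_s$ is the conditional density of $z_s$ given $\mathcal F_s$. Hence

$$\mathbb E\Big|\frac{g_s(x_s,z_s)}{\pi_s(z_s)}-1\Big|=\bar{\mathbb E}\int|g_s(x_s,\theta)-\pi_s(\theta)|\,d\theta\longrightarrow0 .$$

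Together with (10), this shows that $g_s(x_s,z_s)/\mathcal E^z_s\to\gamma(z)/D$ in probability. ∎

## 3 Result in the case of linear observations

### Case of finitely many observations

We return to (2)–(4). For $t_k\le s<T_k$, define along $y$

$$R^k_s=\frac{(\det A^k_s)^{r_k/2}}{(2\pi)^{m_kr_k/2}(\det G^k_{t_k})^{m_k/2}}\exp\Big\{-\frac12\operatorname{Tr}(A^k_sS^k_s)+\frac12\int_{t_k}^s\operatorname{Tr}(A^k\,dS^k)+\int_{t_k}^sq^{k*}A^kL_kb\,du\Big\}.$$

**Theorem 1.** *Assume (H). For every $v$, equation (4) has a unique continuous solution $y$ on $[0,T]$, and $V(y)=v$ almost surely. As $s\uparrow T_k$, $R^k_s$ converges in probability to a variable $R^k\in(0,\infty)$. The function $h(v)=\mathbb E\prod_kR^k$ is a density of $V(x)$. It is continuous, positive, and decreases faster than any power of $|v|$. For every bounded continuous $f$,*

$$\mathbb E[f(x)\mid V(x)=v]=\frac1{h(v)}\,\mathbb E\Big[f(y)\prod_{k=1}^NR^k\Big], \tag{16}$$

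*and the right-hand side is continuous in $v$. In particular, $\mathscr L(x\mid V(x)=v)\sim\mathscr L(y)$ for every $v$.*

Continuity singles out this version of the conditional law: it is the limit of the laws conditioned on $|V(x)-v|<\varepsilon$.

If $\kappa^k=1$, then (4) is Marchand's bridge, with his observed values equal to $v_k+L_kx_0$. If moreover $\sigma\in C_b^{1,2}$, integrating $\operatorname{Tr}(A^k\,dS^k)$ by parts recovers his density.

We first treat one observation, in the notation of Section 2.

**Proposition 2.** *For every $(t,\xi,z)$ we have $\mu_{t,\xi,z}\sim Q_{t,\xi,z}$, and $R_s\to d\mu_{t,\xi,z}/dQ_{t,\xi,z}$ in probability.*

*Proof.* On $\mathcal F_s$, the density of $\mu_{t,\xi,z}$ with respect to $Q_{t,\xi,z}$ is $R_s\,(h_s/g_s)(x_s,z_s)$. When the two measures are equivalent, this martingale converges a.s. to their density. So the assertion amounts to equivalence together with the convergence $(h_s/g_s)(x_s,z_s)\to1$ in probability.

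Take the natural splitting. By the Markov property at $t_0$ we may assume $t\ge t_0$. If $\kappa'$ is empty, Lemma 2(ii) applies, so suppose it is not.

First let $r(T-t)\le c_0$, and fix $\xi$ and $z^1$. By Lemma 2(ii), $\mu^0\sim Q^0$ with density $R^0=\lim R^0_s$; this is trivial in case (A). Lemma 2(iii) and Proposition 1 give

$$\int\mu_{t,\xi,z}\,dz'=\mu^0=\frac{R^0}{D}\,\bar Q=\int\frac{\gamma(z')R^0}{D}\,Q_{t,\xi,z}\,dz' .$$

By Lemmas 1 and 2, both integrands are carried by $\{Z'_{t,T}=z'\}$ for a.e. $z'$. By uniqueness of disintegrations, they coincide for a.e. $z'$. Thus $\mu_{t,\xi,z}\sim Q_{t,\xi,z}$ for a.e. $z'$, with density $\gamma(z')R^0/D$. By Proposition 1, $R_s$ converges to this density in probability under the joint law. Hence $h_s/g_s\to1$ in probability under the joint law.

Now let $(t,\xi,z)$ be arbitrary with $t\ge t_0$. Choose $s_0$ so close to $T$ that $r(T-s_0)\le c_0$ and the last assertion of Lemma 2(iii) holds at $s_0$. On $\mathcal F_{s_0}$, $Q_{t,\xi,z}$ is equivalent to $P_{t,\xi}$. In case (B), $z^1_{s_0}=z^1-L(x_{s_0}-\xi)$ is a function of $x_{s_0}$.

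Consequently, under $Q_{t,\xi,z}$ and given $x_{s_0}$, the law of $z'_{s_0}$ is absolutely continuous with respect to the positive Gaussian density $\gamma$ attached to $(s_0,x_{s_0},z^1_{s_0})$. The preceding paragraph, applied at time $s_0$, then has two consequences. First, $\mu_{s_0,x_{s_0},z_{s_0}}\sim Q_{s_0,x_{s_0},z_{s_0}}$ almost surely, and the Markov property gives $\mu_{t,\xi,z}\sim Q_{t,\xi,z}$. Second, $h_s/g_s\to1$ in $Q_{t,\xi,z}$-probability, because convergence in probability is preserved by an absolutely continuous change of law. ∎

*Proof of Theorem 1.* Define a finite measure $\mu^v$ on paths as follows. Outside the intervals $[t_k,T_k]$ the path follows (1). On $[t_k,T_k]$ it is continued by the measure $\mu_{t_k,x_{t_k},z^k_{t_k}}$ of the $k$-th observation.

The target $z^k_{t_k}$ is a continuous function of $v_k$ and of the past path. By Lemma 2(i), $\mu^v$ is thus a composition of weakly continuous kernels of bounded mass. It is weakly continuous in $v$ and carried by $\{V=v\}$. Integrating successively in $v_N,\dots,v_1$ gives $\int\mu^v\,dv=\mathscr L(x)$. Therefore $h(v)=\mu^v(1)$ is a continuous density of $V(x)$, and $\mu^v/h(v)$ is the conditional law wherever $h(v)>0$.

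Apply Proposition 2 on each interval $[t_k,T_k]$, conditionally on the past. The solution given by Lemma 1 has a limit at $T_k$, satisfies $V_k(y)=v_k$, and can be continued. Moreover, $\mu^v$ has the positive density $\prod_kR^k$ with respect to $\mathscr L(y)$. This proves (16) and $h>0$.

Finally, $|v|\le C\operatorname{osc}_{[0,T]}$ holds $\mu^v$-a.e., so (8) gives $\sup_v|v|^jh(v)<\infty$ for every $j$. ∎

**Remark.** For one observation with $r(T-t)\le c_0$, the chain rule for relative entropy and (9) give

$$\int\operatorname{Ent}\Big(Q_{t,\xi,z}\,\Big|\,\frac{\mu_{t,\xi,z}}{h_t(\xi,z)}\Big)\,g_t(\xi,z)\,dz\le\operatorname{Ent}(\bar Q\mid P_{t,\xi})\le Cr(T-t).$$

The constant does not depend on the kernel.

**Corollary 1.** *Let $\Lambda:C([0,T],\mathbb R^n)\to\mathbb R^d$ be a continuous linear map whose restriction to paths starting at $0$ is onto. There are observations $V$ of the form (2) and an affine surjection $\Phi$ such that $\Lambda(x)=\Phi(V(x))$.*

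*For any $\ell\in\mathbb R^d$, draw $v$ from a positive density $\varphi$ on the affine space $\Phi^{-1}(\ell)$, and then solve (4). For every bounded continuous $f$,*

$$\mathbb E[f(x)\mid\Lambda(x)=\ell]=C(\ell)\,\mathbb E\Big[f(y)\,\varphi(v)^{-1}\prod_kR^k\Big].$$

*This version is continuous in $\ell$, and $\mathscr L(x\mid\Lambda(x)=\ell)\sim\mathscr L(y)$.*

*Proof.* By Riesz's theorem and integration by parts, $\Lambda(x)$ is a constant plus $\int_0^TK_s\,dx_s$, with $K$ of bounded variation. Let $\mathcal K\subset L^2(0,T)$ be spanned by the entries of $K$. Let $\mathcal K_t$ be the subspace of those functions that vanish a.e. on $[t,T]$.

These finite-dimensional spaces increase from $\{0\}$ to $\mathcal K$ and are right-continuous in $t$. Let $T_1<\dots<T_N$ be their jump times. Take $L_k=I_n$, and take for $\kappa^k$ a basis of a complement of $\mathcal K_{T_{k-1}}$ in $\mathcal K_{T_k}$. No nontrivial combination of this basis vanishes on $[t,T_k]$ for $t<T_k$, so $G^k_t$ is invertible. Together these bases span $\mathcal K$, which defines $\Phi$.

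The conditional law given $\Phi(V)=\ell$ is proportional to $\int_{\Phi^{-1}(\ell)}\mu^v\,dv$. This integral is finite and weakly continuous in $\ell$ by the decay of $h$ and dominated convergence. It remains to use (16) and $v=V(y)$. ∎

### Case of infinitely many observations

Now let $T_k\uparrow T$, take $t_k=T_{k-1}$, and suppose that $\kappa^k$ vanishes before $T_{k-1}$. Theorem 1 defines $y$ on $[0,T)$ and the weights $R^k$ for every sequence $v$. Here we obtain the equivalence for almost every value only.

**Theorem 2.** *Assume (H) and $\sum_kr_k(T_k-T_{k-1})<\infty$. Suppose that, for each $k$ and all paths starting at $x_0$, the matrix $A^k_{T_{k-1}}(x_{T_{k-1}})$ is a Borel function of $V_1(x),\dots,V_{k-1}(x)$. Then $\gamma_k(v)=g^k_{T_{k-1}}(y_{T_{k-1}},v_k)$ depends only on $v_1,\dots,v_k$.*

*For almost every $v$ under the law of $V(x)$, the bridge has a limit at $T$, the product below converges a.s. in $(0,\infty)$, and*

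$$\mathbb E[f(x)\mid V(x)=v]=C(v)\,\mathbb E\Big[f(y)\prod_{k=1}^\infty\frac{R^k}{\gamma_k(v)}\Big].$$

For instance, this applies to observations $Lx_{T_k}$ at any increasing sequence of times, when $La_t(\xi)L^*$ depends only on $t$ and $L\xi$.

*Proof.* Draw $v_1,v_2,\dots$ successively with the conditional densities $\gamma_k$, and let $\bar Q$ be the law of the corresponding bridge. Since $V(y)=v$, the conditional law of $\bar Q$ given $V=v$ is the law of the bridge with target $v$.

Given $\mathcal F_{T_{k-1}}$, the next piece of the path has under $\bar Q$ the law of the mixture of case (A). By Proposition 2, $\mathscr L(x)$ therefore has the positive density $\prod_{j\le k}R^j/\gamma_j$ with respect to $\bar Q$ on $\mathcal F_{T_k}$.

For $k$ large we have $r_k(T_k-T_{k-1})\le c_0$. The inverse of the $k$-th factor is then the exponential in Proposition 1. By (9), the sum over $k$ of the energies $\int|\hat q|^2ds$ is a.s. finite under both laws. By (E), $\bar Q\sim\mathscr L(x)$, and the density is the infinite product. Conditioning on $V$ concludes the proof. ∎

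The condition on $A^k$ cannot be dropped. Take $n=2$, $b=0$ and $\sigma=\operatorname{diag}(\varsigma(\xi_2),1)$ with $\varsigma=2+\tanh$, and observe the increments $V_k$ of the first coordinate. Then

$$\frac{V_k}{\sqrt{T_k-T_{k-1}}}=\varsigma(x_{2,T_{k-1}})N_k+e_k,$$

where the $N_k$ are independent standard normal variables and $\sum_k\mathbb Ee_k^2<\infty$. The Cesàro means of the squares converge a.s. to $\varsigma(x_{2,T})^2$. So the observations determine $x_{2,T}$, whereas the second coordinate of $y$ is a Brownian motion. The two laws are singular.

### Case where $\sigma$ is less regular

Theorem 1 fails if the right-hand side of the first inequality in (H) is replaced by $C\omega(|\xi-\xi'|+|t-s|^{1/2})$, for any modulus $\omega$ weaker than the Lipschitz one. Oscillations in time are enough to show this.

**Proposition 3.** *Let $\omega$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. Take $n=T=1$ and $b=0$. There are a deterministic $\sigma_t\in[1,2]$ with $|\sigma_t-\sigma_s|\le C\omega(|t-s|^{1/2})$ and a positive nonincreasing kernel $\kappa$ on $[0,1)$ such that, for every $v$, the bridge and the conditional law are mutually singular.*

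*Proof.* Cut $[1-2^{1-i},1-2^{-i})$ into equal pieces whose length $\Delta$ satisfies $2^i\Delta\le\omega(\sqrt\Delta)^2\le1$. We obtain consecutive intervals $I_j=[s_j,s_j+\Delta_j)$ such that $e_j=\omega(\sqrt{\Delta_j})\le1$ and $\sum e_j^2=\infty$.

Let $\psi$ be the tent function of height $1$ supported on $[\frac12,1]$. Put $a_t=1+e_j\psi((t-s_j)/\Delta_j)$ on $I_j$. By concavity of $\omega$, $\sigma=\sqrt a$ has the required modulus. Let $\kappa$ be constant on each $I_j$, and decrease so fast that $c_j=\int_{I_j}\kappa^2$ satisfies $c_{j+1}\le c_j/2$.

The conditioned process is Gaussian, with drift $a_t\kappa_tz_t/\int_t^1a\kappa^2$. The bridge has drift $q_t=\kappa_tz_t/G_t$. On the first half of $I_j$ we have $a_t=1$, $G_t\le2c_j$ and $\int_t^1a\kappa^2\ge(1+e_j/8)G_t$. There the two drifts differ by at least $e_j|q_t|/9$.

Let $X_j$ be the integral of $q^2$ over this half. Under the bridge law, $z/G$ is Gaussian with independent increments, and its variance grows at rate at least $\kappa^2/G^2$. This gives $\mathbb E[X_j\mid\mathcal F_{s_j}]\ge1/32$. Gaussian fourth moments give $\mathbb E[X_j^2\mid\mathcal F_{s_j}]\le3\,\mathbb E[X_j\mid\mathcal F_{s_j}]^2$. By the Paley–Zygmund inequality,

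$$\mathbb P(X_j\ge1/64\mid\mathcal F_{s_j})\ge1/12 .$$

The conditional Borel–Cantelli lemma yields $\sum e_j^2X_j=\infty$ a.s., and (E) gives singularity. ∎

## Appendix

We use the classical parametrix estimates ([Fr, Chapters 1–2], [LSU, Chapter IV, §§11–13]), with Hölder exponent $1/2$. Under (H), equation (1) has a positive continuous transition density $p(s,\xi;s',\xi')$, which is $C^{1,2}$ in $(s,\xi)$ and solves the backward equation. Let $\Delta=s'-s$, and let $\bar p$ be the Gaussian density with mean $\xi$ and covariance $\Delta a_s(\xi)$, evaluated at $\xi'$. Then

$$|p-\bar p|+\sqrt\Delta\,\Big|\nabla_\xi p-\bar p\,a_s(\xi)^{-1}\frac{\xi'-\xi}{\Delta}\Big|\le C\Delta^{1/4-n/2}e^{-c|\xi'-\xi|^2/\Delta}. \tag{17}$$

The references freeze $a$ at $(s',\xi')$; by (H), freezing it at $(s,\xi)$ makes an error of smaller order. In particular, if $|\phi|\le1$, the function $\xi\mapsto\mathbb E_{s,\xi}\phi(x_{s'})$ is Lipschitz with constant $C\Delta^{-1/2}$.

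For $k\in L^2([0,T],\mathbb R^n)$ and $I=[\alpha,\beta]$, define

$$o(I)=\min_{c\in\mathbb R^n}\|k-c\|_{L^2(I)},\qquad\mathcal T_I\phi(\xi)=\mathbb E_{\alpha,\xi}\Big[e^{i\int_Ik^*dx}\phi(x_\beta)\Big].$$

These operators are contractions on bounded Borel functions and multiply over consecutive intervals. Their norms do not change when a constant is subtracted from $k$.

The next lemma freezes the coefficients on a short interval, following the idea of Fournier and Printems [FP]. Here the interval has to be chosen according to $k$. Densities of time averages of smooth scalar diffusions were obtained in [GG] by Malliavin calculus.

**Lemma 4.** *For $t<s<s'\le T$ there is $C$ such that, for every $k$,*

$$\|\mathcal T_{[t,s']}\|\le C\,o([t,s])^{-1/12}.$$

*Proof.* Suppose that $I$ is cut into $j\ge2$ equal cells, and that $o\le\lambda$ on every union of two adjacent cells. The means of $k$ on adjacent cells then differ by at most $2\lambda(|I|/j)^{-1/2}$. Comparing $k$ with its mean on the first cell gives

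$$o(I)\le2j^{3/2}\lambda. \tag{18}$$

Put $X=o([t,s])$, which we may assume large, and $\lambda=X^{1/12}$. By (18) with $j=\lfloor X^{1/2}\rfloor$, some subinterval of $[t,s]$ of length at most $CX^{-1/2}$ has $o\ge\lambda$.

Among all intervals $[\alpha,\beta]\subset[t,s']$ with $o\ge\lambda$, choose one that minimizes $\eta=(\beta-\alpha)/(s'-\beta)$. It exists by compactness and the continuity of $o$ in the endpoints. Write $\ell=\beta-\alpha$. Both $\eta$ and $\ell$ are at most $CX^{-1/2}$; in particular $\eta<1/2$.

Every subinterval of $[\alpha,\beta+\ell]$ of length $\ell/2$ has ratio at most $\eta/(2-2\eta)<\eta$, and hence has $o<\lambda$. By (18) with $j=8$, after subtracting a constant from $k$, we have

$$\|k\|_{L^2(\alpha,\beta+\ell)}\le C\lambda .$$

Cut $[\beta,\beta+\ell]$ into $\lceil\lambda^4\rceil$ equal cells. On one of them, $[\beta',\beta'']$, the $L^2$ norm of $k$ is at most $C/\lambda$. If $|\phi|\le1$, then $\mathcal T_{[\beta',\beta'']}\phi$ is uniformly within $C/\lambda$ of $\psi(\xi)=\mathbb E_{\beta',\xi}\phi(x_{\beta''})$. This function is bounded by $1$ and has Lipschitz constant at most $C\lambda^2\ell^{-1/2}$.

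Start $x$ from $\xi$ at time $\alpha$, and put $\bar x_u=\xi+\sigma_\alpha(\xi)(w_u-w_\alpha)$. By (H),

$$\mathbb E|x_{\beta'}-\bar x_{\beta'}|\le C\ell,\qquad\mathbb E\Big|\int_\alpha^{\beta'}k^*d(x-\bar x)\Big|\le C\lambda\sqrt\ell .$$

Given $\bar x_{\beta'}$, the variable $\int_\alpha^{\beta'}k^*d\bar x$ is Gaussian, with variance at least $\rho^{-1}o([\alpha,\beta'])^2\ge\lambda^2/\rho$. Altogether,

$$\|\mathcal T_{[t,s']}\|\le\|\mathcal T_{[\alpha,\beta'']}\|\le C/\lambda+C\lambda^2\sqrt\ell+e^{-\lambda^2/(2\rho)}\le CX^{-1/12}.\qquad∎$$

*Proof of Lemma 2.*

*Step 1: reduction of (i).* Suppose that bounded continuous densities $h_t$ exist. The identity $h_t(\xi,z)=\mathbb E_{t,\xi}h_s(x_s,z_s)$ holds for a.e. $z$, hence for all $z$ by continuity. So $h_s(x_s,z_s)$ is a martingale and defines $\mu_{t,\xi,z}$ on $C([t,T),\mathbb R^n)$.

Suppose also that (8) holds. The path then has a limit at $T$. For a bounded Lipschitz function $f$ of the path, the quantity

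$$\mu_{t,\xi,z}\big(f(x_{\cdot\wedge s})\big)=\mathbb E_{t,\xi}\big[f(x_{\cdot\wedge s})h_s(x_s,z_s)\big]$$

is continuous in $(\xi,z)$. By (8), it converges uniformly to $\mu_{t,\xi,z}(f)$ as $s\uparrow T$. This proves weak continuity.

The Markov property gives $\int\phi(z)\mu_{t,\xi,z}(f)\,dz=\mathbb E_{t,\xi}[f\,\phi(Z_{t,T})]$, first for $\mathcal F_s$-measurable $f$ and then for all bounded $f$. Thus $\mu_{t,\xi,z}(1\wedge|Z_{t,T}-z|)=0$ for a.e. $z$, and for all $z$ by continuity.

It remains to construct $h$ and to prove (8). It suffices to prove (8) for $s$ larger than some $s_1<T$, since on $[t,s_1]$ the density $h_{s_1}$ is bounded. Likewise, the assertions for $t<t_0$ follow from those at $t_0$ by the Markov property.

*Step 2: the kernel $\kappa=1$.* Define $h^1_s(\xi,z)$ as the integral of $p(s,\xi;T,\xi')$ over $\{L(\xi'-\xi)=z\}$. It is positive and continuous, and

$$h^1_s(\xi,z)\le C\tau^{-m/2}e^{-c|z|^2/\tau}.$$

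Let $s\ge(t+T)/2$, $\tau_j=2^{-j}(T-s)$ and $s_j=T-\tau_j$. Let $O_j$ be the oscillation on $[s_j,s_{j+1}]$. Since $b$ and $\sigma$ are bounded,

$$P_{t,\xi}(O_j>\lambda\sqrt{\tau_j}\mid\mathcal F_{s_j})\le Ce^{-c\lambda^2}.$$

The martingale property and the bound on $h^1$ give

$$\mathbb E\big[(h^1_{s_{j+1}})^2\mid\mathcal F_{s_j}\big]\le\|h^1_{s_{j+1}}\|_\infty\,h^1_{s_j}\le C\tau_j^{-m}e^{-c|z_{s_j}|^2/\tau_j}.$$

Under $P_{t,\xi}$, the density of $z_{s_j}$ is bounded by a constant $C_t$. The conditional Cauchy–Schwarz inequality therefore yields

$$\mu^1_{t,\xi,z}(O_j>\lambda\sqrt{\tau_j})\le C_te^{-c\lambda^2/2}. \tag{19}$$

Summing over $j$ by Minkowski's inequality proves (8), and hence (i), for $\kappa=1$. By (19) and the Borel–Cantelli lemma, $O_j=O(\sqrt{\tau_j\log j})$ a.e. Since $z_T=0$, the bound (7) also holds under $\mu^1_{t,\xi,z}$.

To prove (ii), put $v=z+L\xi$ and $H(s,\zeta)=h^1_s(\zeta,v-L\zeta)$. Integrate (17) over $\{L\xi'=v\}$. The conditional mean of the Gaussian density $\bar p$ on this set gives, along the path,

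$$|H-g^1_s|+\sqrt\tau\,|\nabla H-g^1_sL^*Aq^1|\le C\tau^{1/4-m/2}.$$

On paths satisfying (7), for every $\varepsilon>0$ and $\tau$ small, we have $g^1_s\ge\tau^{\varepsilon-m/2}$ and $|q^1_s|\le\tau^{-1/2-\varepsilon}$. Consequently

$$H/g^1_s\to1,\qquad|\nabla\log H-L^*Aq^1|=O(\tau^{-1/3}).$$

After normalization, $\mu^1$ has the drift $b+a\nabla\log H$, while $Q^1$ has the drift $b+aL^*Aq^1$. The difference is square integrable in time, a.s. under both laws. By (E) the laws are equivalent. Their density is the limit of $R^1_sH/g^1_s$, hence the limit of $R^1_s$.

*Step 3: general kernels.* Take the natural splitting, with $\kappa'$ nonempty and $t\ge t_0$. Let $d$ be the dimension of the variable $z'$. We have $\langle\theta,Z'_{t,s}\rangle=\int_t^sk^*dx$ with $k=L^*\theta\kappa'$.

The functions $1$ and $\kappa'$ are linearly independent on each $[u,T]$, hence on $[u,u']$ for $u'$ close to $T$. On such an interval, $o\ge c|\theta|$. Apply Lemma 4 to $12(d+1)$ successive intervals of this kind, each followed by a gap. For all $s$ close enough to $T$, we obtain

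$$\|\mathcal T_{[t,s]}\|\le C_t(1+|\theta|)^{-d-1}. \tag{20}$$

Fix such an $s$. Choosing $\phi$ of modulus one in (20) gives

$$\mathbb E\,\big|\mathbb E[e^{i\langle\theta,Z'_{t,s}\rangle}\mid x_s]\big|\le C_t(1+|\theta|)^{-d-1}.$$

The conditional characteristic function is thus a.s. integrable, which proves the last assertion of (iii).

Let $f\ge0$ be a bounded function of the path on $[s,T]$. By the Markov property,

$$\mu^0_{t,\xi,z^1}\big(fe^{i\langle\theta,Z'_{t,T}\rangle}\big)=\mathcal T_{[t,s]}\phi(\xi),\qquad\phi(\xi')=\mu^0_{s,\xi',z^1-L(\xi'-\xi)}\big(fe^{i\langle\theta,Z'_{s,T}\rangle}\big),$$

where $z^1$ is omitted in case (A). By (20) and Fourier inversion, the image of $f\mu^0_{t,\xi,z^1}$ under $Z'_{t,T}$ has a continuous density bounded by $C_t\sup\mu^0_{s,\cdot,\cdot}(f)$.

For $f=1$, call this density $h_t(\xi,z)$. It is bounded, and it is a density of $Z_{t,T}$ under $P_{t,\xi}$. It is jointly continuous, by the weak continuity of $\mu^0$ and dominated convergence in the inversion formula. The Markov property now gives

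$$\int\phi(z')\,\mu_{t,\xi,z}(f)\,dz'=\mu^0_{t,\xi,z^1}\big(f\,\phi(Z'_{t,T})\big)$$

for bounded $\phi$ and $f$, which contains the first assertion of (iii).

Finally, let $f\ge0$ be bounded and continuous, and depend only on the path on $[s,s']$ with $s'<T$. Then $z'\mapsto\mu_{t,\xi,z}(f)$ is continuous, so it is the density just constructed. Hence

$$\mu_{t,\xi,z}(f)\le C_t\sup\mu^0_{s,\cdot,\cdot}(f).$$

Apply this to truncated powers of the oscillation on subintervals of $[s,T)$, and use monotone convergence. The bound (8), already known for $\mu^0$, passes to $\mu$. ∎
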